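\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\nn}{\nonumber}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vbw}{\bar{\bm{w}}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vH}{\bm{H}}

\begin{document}

\title{A One-Recursion Analysis of Stochastic Subgradient Algorithms over Distributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vanli, Sayin, and Kozat on minimizing a sum of strongly convex, possibly nonsmooth functions over a network of $N$ nodes. The theorem states that stochastic gradient descent (SGD) with diffusion and weighted time averaging has expected error $O\big(N\sqrt{N}/((1-\sigma)T)\big)$ at every node after $T$ steps, where $\sigma$ is the second largest singular value of the communication matrix. Bounds of this kind are usually derived from two recursions, one for the distance to the optimum and one for the disagreement among the nodes. We show that the first suffices. The proof is the single-machine telescoping argument together with one completion of a square. It covers every $T\geq1$ under the original assumptions and gives smaller constants. The same inequality removes the factor $\sqrt{N}$ from the accompanying mean square deviation (MSD) bound, and the argument carries over to the consensus strategy.
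\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, strong convexity, stochastic subgradients, diffusion, weighted averaging.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} learning and estimation tasks require a group of agents to minimize a sum of costs, each of which is known to one agent only. In distributed subgradient methods \cite{no,ram}, every agent alternates between a step on its own cost and an average with its neighbors. Since an agent ultimately acts on its own estimate, one wants a guarantee on the total cost at each node, with explicit dependence on the network.

Here, we revisit such a guarantee, due to Vanli, Sayin, and Kozat \cite[Theorem 1]{vsk} (see \cite{svkb} for the journal version; our numbering refers to \cite{vsk}). For $\lambda$-strongly convex costs with sum $f$, and stochastic subgradients with second moment at most $G^2$, it states that the weighted time average $\vbw_{T,i}$ at any node $i$ satisfies
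\begin{equation}\label{eq:vsk}
  \E\left[f(\vbw_{T,i})-f(\vw^*)\right] \leq \frac{4NG^2}{\lambda(T+1)}\left(3+\frac{8\sigma\sqrt{N}}{1-\sigma}\right)
\end{equation}
for all $T\geq1$. The step sizes and weights are those of Lacoste-Julien, Schmidt, and Bach \cite{lsb}, whose proof for a single machine is one telescoping sum. Our aim is a proof of \eqref{eq:vsk} of the same form.

The analyses of the cost at a node that we know of have two parts: a descent inequality with a disagreement error, and a separate estimate of that error. In \cite{vsk}, the descent inequality is written for the network average, which requires tracking the projection residuals. In \cite{ram,yuan}, the authors avoid these residuals in the descent step by summing the squared distances of all nodes to the optimum, as we do. In both approaches, the disagreement is expanded over past iterations into a convolution of the step sizes with a geometric sequence. This convolution needs care because earlier steps are larger. In \cite{olshevsky}, it is split in half, and the resulting estimate holds after a transient. In \cite{wydw}, the ratio of two step sizes is bounded by a polynomial in the lag, at the price of a higher power of $1/(1-\sigma)$. In \cite{vsk}, it is handled by an exchange of sums that does not hold as printed.\footnote{Equation (35) of \cite{vsk} asserts that $\sum_{t\leq T}\sum_{1\leq z<t}t\mu_{t-z}\sigma^z\leq\frac{\sigma}{1-\sigma}\sum_{t\leq T}t\mu_t$, where $\mu_t=\frac{2}{\lambda(t+1)}$. For $T=3$ and $\lambda=2$, this reads $2\sigma+\frac32\sigma^2\leq\frac{23}{12}\frac{\sigma}{1-\sigma}$, which fails for small $\sigma>0$. Our proof shows that \eqref{eq:vsk} is nevertheless correct.}

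We instead use the fact that averaging lowers the summed squared distance by an amount quadratic in the disagreement, which can absorb an error that is linear in it. This device is known. It is used for subgradient methods with random feasibility steps \cite{nedic,nn}, where infeasibility plays the role of disagreement. In the work closest to ours, Wu, Yin, and Dai \cite[Proposition 4]{wyd} use it to bound the MSD of the unconstrained consensus update. To bound the cost at a node, however, they still derive and unroll a second recursion \cite[Eqs.\ (20)--(21), Lemma 5, Theorem 6]{wyd}. The step we add is to run the telescoping argument on the cost plus a linear disagreement penalty, as in exact penalty methods. With the right coefficient, this one quantity controls every node with the dependence on $N$ and $\sigma$ required by \eqref{eq:vsk}.

The paper makes three contributions.
\begin{enumerate}
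  \item We prove \eqref{eq:vsk}, with $3$ and $8$ both replaced by $2$, from a single recursion. The proof has no separate disagreement estimate, matrix powers, convolution, or projection residuals.
  \item From the same inequality, we obtain an MSD bound that depends on the network only through $\sigma$.
  \item We adapt the argument to the consensus strategy, with an explicit constant.
\end{enumerate}

Section \ref{sec:prob} fixes the setting, and Section \ref{sec:main} contains the complete proof. Section \ref{sec:ext} treats the consensus strategy, and Section \ref{sec:conc} closes the paper.

\section{Problem Description}\label{sec:prob}

\subsection{Notation}
Bold letters denote vectors and matrices, $\norm{\cdot}$ is the Euclidean norm, and $\bm{1}$ is the all-ones vector. We write $\Pi_\W$ for the projection onto a nonempty closed convex set $\W\subseteq\mathbb{R}^p$; it does not increase the distance to any point of $\W$. Sums over $i$ or $j$ run from $1$ to $N$. If $\vx_1,\dots,\vx_N$ have mean $\vx$, then for every $\vv$,
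\begin{equation}\label{eq:var}
  \sum_i\norm{\vx_i-\vv}^2=N\norm{\vx-\vv}^2+\sum_i\norm{\vx_i-\vx}^2.
\end{equation}

\subsection{System Overview}
Node $i$ has a convex cost $f_i:\W\to\mathbb{R}$, and the network seeks the minimizer $\vw^*$ of $f\triangleq\sum_if_i$ over $\W$. When queried at $\vw\in\W$, the oracle of node $i$ returns a random vector $\hat{\vg}_i(\vw)$ whose mean $\vg_i(\vw)$ is a subgradient of $f_i$ at $\vw$. Each round uses randomness independent of the earlier rounds, as with the i.i.d.\ data of \cite{vsk}. Independence across nodes is not needed. We write $\E_t$ for the expectation conditioned on the rounds before $t$.

The nodes communicate through a nonnegative $N\times N$ matrix $\vH$, where $\vH_{ji}$ is the weight that node $i$ gives to node $j$. Its second largest singular value is denoted by $\sigma$, with $\sigma=0$ if $N=1$.

\section{Main Results}\label{sec:main}
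We analyze Algorithm \ref{alg}. By induction on $T$, its output at node $i$ is the weighted average of \cite[Eq.\ (40)]{vsk}, namely
\begin{equation}\label{eq:avg}
  \vbw_{T,i}=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\vw_{t,i}.
\end{equation}

\begin{algorithm}[t]
  \caption{Time Variable Weighting \cite{vsk}}\label{alg}
  \begin{algorithmic}[1]
    \STATE $\vphi_{1,i}=\vbw_{1,i}=\vw_{1,i}$ at every node $i$
    \FOR{$t=1,2,\dots$, at all nodes $i$ in parallel}
      \STATE $\vphi_{t+1,i}=\Pi_\W\big(\vw_{t,i}-\mu_t\hat{\vg}_i(\vw_{t,i})\big)$ \hfill \% Local step
      \STATE $\vw_{t+1,i}=\sum_j\vH_{ji}\vphi_{t+1,j}$ \hfill \% Diffusion
      \STATE $\vbw_{t+1,i}=\frac{t}{t+2}\vbw_{t,i}+\frac{2}{t+2}\vw_{t+1,i}$ \hfill \% Time average
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Let $\vw_t\triangleq\frac1N\sum_i\vw_{t,i}$. We measure the distance to the optimum and the disagreement just \emph{before} diffusion:
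\begin{equation}
  V_t\triangleq\sum_i\norm{\vphi_{t,i}-\vw^*}^2,\quad
  s_t\triangleq\Big(\sum_i\norm{\vphi_{t,i}-\vw_t}^2\Big)^{1/2}.\nn
\end{equation}
Our only lemma bounds the penalized error
\begin{equation}\label{eq:R}
  R_t\triangleq\big[f(\vw_t)-f(\vw^*)\big]+G\sqrt{N}\,s_t.
\end{equation}

\medskip
{\bf Lemma 1}
{\em Suppose that (i) every $f_i$ is $\lambda$-strongly convex on $\W$; (ii) $\E\norm{\hat{\vg}_i(\vw)}^2\leq G^2$ for all $i$ and $\vw\in\W$; (iii) $\vH$ is doubly stochastic and $\sigma<1$; (iv) all nodes start from the same point of $\W$. Then Algorithm \ref{alg} with $\mu_t=\frac{2}{\lambda(t+1)}$ satisfies, for every $T\geq1$,
\begin{equation}\label{eq:lemma}
  \sum_{t=1}^Tt\,\E R_t+\frac{\lambda T(T+1)}{4}\,\E V_{T+1}\leq\frac{4NG^2T}{\lambda(1-\sigma)}.
\end{equation}}

These conditions ask no more than \cite{vsk} does. Condition (ii) is the diagonal case of the moment assumption there, and \eqref{eq:vsk} is vacuous when $\sigma=1$. We use (i) in the standard form
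\begin{equation}\label{eq:sc}
  f_i(\vv)\geq f_i(\vw)+\vg_i(\vw)^\top(\vv-\vw)+\frac{\lambda}{2}\norm{\vv-\vw}^2
\end{equation}
for $\vv,\vw\in\W$. Since (ii) gives $\norm{\vg_i(\vw)}\leq G$, each $f_i$ is $G$-Lipschitz on $\W$. Adding \eqref{eq:sc} to its copy with $\vv$ and $\vw$ exchanged shows that $\W$ is bounded, so $\vw^*$ exists and all expectations below are finite. By convexity, the iterates and their averages lie in $\W$. In particular, both terms of $R_t$ are nonnegative.

\medskip
{\bf Proof }
We begin with the diffusion step. The relation $\vw_{t,i}=\sum_j\vH_{ji}\vphi_{t,j}$ holds for all $t\geq1$, by (iv) when $t=1$. As $\vH$ is doubly stochastic, the $\vphi_{t,i}$ also have mean $\vw_t$. The symmetric stochastic matrix $\vH\vH^\top$ has top eigenvector $\bm{1}$, so $\|\vH^\top\vx\|\leq\sigma\norm{\vx}$ for $\vx\perp\bm{1}$. Applied to each coordinate of the deviations $\vphi_{t,j}-\vw_t$, this gives
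\begin{equation}\label{eq:mix}
  \sum_i\norm{\vw_{t,i}-\vw_t}^2\leq\sigma^2s_t^2.
\end{equation}
By \eqref{eq:var}, we have $V_t=N\norm{\vw_t-\vw^*}^2+s_t^2$. Hence \eqref{eq:var} and \eqref{eq:mix} show a quadratic gain in distance,
\begin{equation}\label{eq:gain}
  \sum_i\norm{\vw_{t,i}-\vw^*}^2\leq V_t-(1-\sigma^2)s_t^2.
\end{equation}
The loss in cost is only linear: by the Lipschitz property, the Cauchy--Schwarz inequality, and \eqref{eq:mix},
\begin{align}\label{eq:loss}
  \sum_if_i(\vw_{t,i})-f(\vw^*)&\geq f(\vw_t)-f(\vw^*)-\sigma G\sqrt{N}s_t\nn\\
  &=R_t-(1+\sigma)G\sqrt{N}s_t.
\end{align}

For the local step, we drop the projection, expand the square, and use (ii) and \eqref{eq:sc} to get the usual SGD inequality
\begin{align}\label{eq:sgd}
  \E_t\norm{\vphi_{t+1,i}-\vw^*}^2&\leq(1-\lambda\mu_t)\norm{\vw_{t,i}-\vw^*}^2+\mu_t^2G^2\nn\\
  &\quad-2\mu_t\big[f_i(\vw_{t,i})-f_i(\vw^*)\big].
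\end{align}
As in \cite{lsb}, we take the weights $a_t\triangleq\lambda t(t-1)/4$, for which
\begin{equation}
  a_{t+1}(1-\lambda\mu_t)=a_t,\quad 2a_{t+1}\mu_t=t,\quad a_{t+1}\mu_t^2\leq1/\lambda.\nn
\end{equation}
Multiply \eqref{eq:sgd} by $a_{t+1}$, sum over $i$, and insert \eqref{eq:gain} and \eqref{eq:loss}:
\begin{align}\label{eq:rec}
  &tR_t+a_{t+1}\E_tV_{t+1}-a_tV_t\nn\\
  &\quad\leq\frac{NG^2}{\lambda}+(1+\sigma)\Big[tG\sqrt{N}s_t-(1-\sigma)a_ts_t^2\Big].
\end{align}
For $t=1$ the bracket vanishes, since $s_1=0$. For $t\geq2$, the inequality $bs-cs^2\leq b^2/(4c)$ bounds it by
\begin{equation}
  \frac{t}{t-1}\cdot\frac{NG^2}{\lambda(1-\sigma)}\leq\frac{2NG^2}{\lambda(1-\sigma)}.\nn
\end{equation}
The right side of \eqref{eq:rec} is therefore at most $\frac{(3+\sigma)NG^2}{\lambda(1-\sigma)}\leq\frac{4NG^2}{\lambda(1-\sigma)}$. Take expectations and sum over $t=1,\dots,T$. The terms $a_t\E V_t$ telescope and $a_1=0$, which proves \eqref{eq:lemma}. \hfill$\square$

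\medskip
The main theorem follows because a fixed multiple of $R_t$ dominates the error at every node.

\medskip
{\bf Theorem 1}
{\em In the setting of Lemma 1, let $\kappa\triangleq\max\{1,\sigma\sqrt{N}\}$. For every node $i$ and every $T\geq1$,
\begin{align}\label{eq:thm1}
  \E\left[f(\vbw_{T,i})-f(\vw^*)\right]&\leq\frac{8\kappa NG^2}{\lambda(1-\sigma)(T+1)}\nn\\
  &\leq\frac{4NG^2}{\lambda(T+1)}\left(2+\frac{2\sigma\sqrt{N}}{1-\sigma}\right).
\end{align}
In particular, \eqref{eq:vsk} holds.}

\medskip
The order $N\sqrt{N}$ comes from the choice of coefficient in \eqref{eq:R}. Passing from $\vw_t$ to one node costs up to $\sigma NGs_t$. If this whole amount were placed in the bracket of \eqref{eq:rec}, completing the square would give order $N^2$. We place only $G\sqrt{N}s_t$ there and scale by $\kappa$ afterwards, so that $\kappa$ is not squared.

\medskip
{\bf Proof }
The function $f$ is $NG$-Lipschitz, and $\norm{\vw_{t,i}-\vw_t}\leq\sigma s_t$ by \eqref{eq:mix}. Since both terms of $R_t$ are nonnegative,
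\begin{equation}\label{eq:node}
  f(\vw_{t,i})-f(\vw^*)\leq f(\vw_t)-f(\vw^*)+\sigma NGs_t\leq\kappa R_t.
\end{equation}
By the convexity of $f$ and \eqref{eq:avg},
\begin{equation}
  \E\left[f(\vbw_{T,i})-f(\vw^*)\right]\leq\frac{2\kappa}{T(T+1)}\sum_{t=1}^Tt\,\E R_t.\nn
\end{equation}
Lemma 1 now gives the first bound in \eqref{eq:thm1}. The second follows from $\kappa\leq1-\sigma+\sigma\sqrt{N}$. \hfill$\square$

\medskip
{\bf Remark }
The pseudocode in \cite{vsk} has $\vw_{t,i}$ in place of $\vw_{t+1,i}$ in the averaging line, although the proof there concerns \eqref{eq:avg}. The bound \eqref{eq:vsk} holds for that reading too. Started from $\vbw_{1,i}=\vw_{1,i}$, its output is $\frac{2}{T(T+1)}\big[\vw_{1,i}+\sum_{t<T}(t+1)\vw_{t,i}\big]$, and
\begin{equation}
  R_1+\sum_{t<T}(t+1)R_t\leq\frac32\Big(R_1+\sum_{t<T}tR_t\Big).\nn
\end{equation}
Thus \eqref{eq:node} and Lemma 1, at horizons $1$ and $T-1$, give \eqref{eq:thm1} multiplied by $3/2$, which still implies \eqref{eq:vsk}.

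\medskip
We have not yet used the second term of \eqref{eq:lemma}. It bounds the MSD of the iterates themselves.

\medskip
{\bf Theorem 2}
{\em In the setting of Lemma 1, for every $T\geq1$,
\begin{align}\label{eq:thm2}
  \E\norm{\vw_{T+1}-\vw^*}^2&\leq\frac1N\sum_i\E\norm{\vw_{T+1,i}-\vw^*}^2\nn\\
  &\leq\frac{16G^2}{\lambda^2(1-\sigma)(T+1)}.
\end{align}}

Since $\frac{1}{1-\sigma}=1+\frac{\sigma}{1-\sigma}$, this implies the bound $\frac{24G^2}{\lambda^2(T+1)}\big(1+\frac{2\sigma\sqrt{N}}{1-\sigma}\big)$ of \cite[Theorem 2]{vsk} and shows that its factor $\sqrt{N}$ is unnecessary.

\medskip
{\bf Proof }
The first inequality follows from \eqref{eq:var}. By \eqref{eq:gain}, the middle expression is at most $\E V_{T+1}/N$. Since $R_t\geq0$, Lemma 1 bounds this as claimed. \hfill$\square$

\section{Extensions to the Consensus Strategy}\label{sec:ext}
The consensus variant in \cite{vsk} replaces the local and diffusion steps by
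\begin{equation}
  \vv_{t,i}=\sum_j\vH_{ji}\vw_{t,j},\quad
  \vw_{t+1,i}=\Pi_\W\big(\vv_{t,i}-\mu_t\hat{\vg}_i(\vw_{t,i})\big).\nn
\end{equation}
We keep the assumptions and step sizes of Lemma 1. The vectors being mixed are now the $\vw_{t,i}$, so we define $V_t$, $s_t$, and $R_t$ with $\vw_{t,i}$ in place of $\vphi_{t,i}$. Then \eqref{eq:mix} and \eqref{eq:gain} hold with $\vv_{t,i}$ in place of $\vw_{t,i}$ on their left sides. By the Cauchy--Schwarz and triangle inequalities, $\sum_i\norm{\vw_{t,i}-\vw_t}\leq\sqrt{N}s_t$ and $\sum_i\norm{\vv_{t,i}-\vw_{t,i}}\leq(1+\sigma)\sqrt{N}s_t$. Hence \eqref{eq:sc} and the Lipschitz property give
\begin{align}
  &\sum_i\vg_i(\vw_{t,i})^\top(\vv_{t,i}-\vw^*)\nn\\
  &\quad\geq\sum_if_i(\vw_{t,i})-f(\vw^*)+\frac{\lambda}{2}V_t-(1+\sigma)G\sqrt{N}s_t\nn\\
  &\quad\geq R_t+\frac{\lambda}{2}V_t-(3+\sigma)G\sqrt{N}s_t.\nn
\end{align}
Dropping the projection and expanding the square as before,
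\begin{align}
  &\E_tV_{t+1}-(1-\lambda\mu_t)V_t+2\mu_tR_t\nn\\
  &\quad\leq\mu_t^2NG^2+2\mu_t(3+\sigma)G\sqrt{N}s_t-(1-\sigma^2)s_t^2\nn\\
  &\quad\leq\mu_t^2NG^2\left(1+\frac{(3+\sigma)^2}{1-\sigma^2}\right)\leq\frac{10\mu_t^2NG^2}{1-\sigma}.\nn
\end{align}
Multiplying by $a_{t+1}$, taking expectations, and summing proves \eqref{eq:lemma} with $10$ in place of $4$ on the right side. As $\norm{\vw_{t,i}-\vw_t}\leq s_t$, the error at node $i$ is at most $\sqrt{N}R_t$. Therefore, for all $i$ and $T\geq1$,
\begin{equation}
  \E\left[f(\vbw_{T,i})-f(\vw^*)\right]\leq\frac{20N\sqrt{N}G^2}{\lambda(1-\sigma)(T+1)}.
\end{equation}

\section{Conclusion}\label{sec:conc}
Both theorems of \cite{vsk} follow, with smaller constants, from the single recursion \eqref{eq:rec}. In each round, the decrease in squared distance caused by diffusion absorbs, up to a constant, both the disagreement error and a penalty that controls every node. Consequently, the disagreement never has to be traced through earlier rounds. For the same reason, the proofs apply unchanged to any deterministic sequence of doubly stochastic matrices whose second singular values are at most $\sigma$.

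\end{document}
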